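# A short proof of asymptotic normality for the test of a constant coefficient of variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette and Wieczorek (2008) proposed a test for the hypothesis that a nonparametric regression function is proportional to the conditional standard deviation. They showed that the test statistic is asymptotically normal under the hypothesis and under fixed alternatives. We give a short, self-contained proof, both for a known and for an estimated constant of proportionality. The only tools taken from the literature are Hoeffding's inequality and the central limit theorem for independent summands. The proof needs less smoothness than the original one, and it corrects one variance formula.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ following the nonparametric regression model
$$
Y=m(X)+\sigma(X)\varepsilon,\qquad E[\varepsilon|X]=0,\quad E[\varepsilon^2|X]=1, \tag{1.1}
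$$
where the real predictor $X$ has density $f$. The coefficient of variation is constant if
$$
H_0:\ m(x)=c\,\sigma(x) \tag{1.2}
$$
holds for some $c>0$. Dette and Wieczorek (2008), cited below as DW, test this hypothesis with a kernel statistic of the type introduced by Zheng (1996). Their main result is the asymptotic normality of this statistic. Later work on the hypothesis uses different statistics, based on empirical processes [see Dette, Marchlewski and Wagener (2010) or Escanciano, Pardo-Fernández and Van Keilegom (2018)]. We are not aware of a later proof of the result of DW.

The original proof splits the statistic into six sums and splits several of these again. It inserts uniform expansions of the local linear estimates [see Yao and Tong (2000) and Fan and Yao (1998)], which leads to second moments of fourfold sums. Normality comes from the theorem of de Jong (1987) on degenerate quadratic forms, for which Hall (1984) is the usual substitute in related problems. The decomposition is then examined once more for an estimated $c$.

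We replace these steps by three observations.

1. Given the predictors, the smoother is a fixed matrix. Four elementary properties of this matrix control every effect of estimating $m$ and $\sigma^2$. No $U$-statistic of order greater than two occurs.
2. If the line is cut into cells of a suitable length, the leading term under $H_0$ becomes a sum of conditionally independent variables. Lyapunov's condition follows by counting the observations in each cell.
3. The statistic is a quadratic polynomial in $c^2$. Its behaviour at three fixed values of $c$ therefore controls the effect of estimating $c$.

Several ingredients have precedents. Conditioning on the predictors and working with matrices is familiar in variance estimation and specification testing [see Ruppert, Wand, Holst and Hössjer (1997) and Guerre and Lavergne (2005)]. Our approximation of the weights is a form of the equivalent kernel [see Fan and Gijbels (1996)]. Lemma 5.1(iii) is an instance of the principle that an averaged smoother behaves like an average of errors [see Newey (1994)], and Lemma 5.2 is the projection of Hoeffding (1948). The closest precedent for the second observation is Robins, Li, Tchetgen Tchetgen and van der Vaart (2016), who combine a partition with a conditional Lyapunov theorem. They treat much smaller bandwidths and use a moment inequality for $U$-statistics, which our choice of cells makes unnecessary.

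Section 2 recalls the test and Section 3 states the results, numbered as in DW. Section 4 compares the statements with the original ones. All proofs are in the Appendix in Section 5.

## 2 The test for a constant coefficient of variation

Let $w$ be a weight function, $K$ a kernel, $g$ a bandwidth and $K_g=g^{-1}K(\cdot/g)$. Given an estimate $\hat m$ of $m$, put
$$
\hat Z_i=(c^2+1)\hat m^2(X_i)-c^2Y_i^2 .
$$
The statistic of DW is
$$
T_n(c)=\frac1{n(n-1)}\sum_{i\ne j}K_g(X_i-X_j)\,w(X_i)w(X_j)\,\hat Z_i\hat Z_j. \tag{2.1}
$$
Inside expectations we omit the argument $X$. The statistic (2.1) estimates
$$
M(c)=E[\Delta_c^2fw^2],\qquad \Delta_c=m^2-c^2\sigma^2,
$$
which is zero under (1.2).

An unknown $c$ is estimated from the residuals $\hat r_i=Y_i-\hat m(X_i)$ and a variance estimate $\hat\sigma^2$ by
$$
\hat c^2=\frac{R_1}{R_2},\qquad R_1=\frac1n\sum_{i=1}^n\hat m^2(X_i)\,\hat r_i^2\,w(X_i),\qquad R_2=\frac1n\sum_{i=1}^n(\hat\sigma^2(X_i))^2w(X_i). \tag{2.2}
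$$
We set $\hat c=0$ if $R_2=0$. The target of $\hat c^2$ is
$$
c_0^2=\tau_1E[m^2\sigma^2w],\qquad \tau_1=1/E[\sigma^4w].
$$
Under (1.2) we have $c_0=c$. The test rejects when $T_n(\hat c)$ is large.

## 3 Main results

Both estimates are local linear with bandwidth $h$. Put $z_{ik}=(X_k-X_i)/h$ and
$$
s_{i,l}=\frac1{nh}\sum_{k=1}^nK(z_{ik})z_{ik}^l,\qquad
W_{ik}=\frac{K(z_{ik})}{nh}\,\frac{s_{i,2}-z_{ik}s_{i,1}}{s_{i,0}s_{i,2}-s_{i,1}^2}. \tag{3.1}
$$
If the denominator is zero, let $W_{ik}=1\{k=i\}$. Then
$$
\hat m(X_i)=\sum_kW_{ik}Y_k,\qquad \hat\sigma^2(X_i)=\sum_kW_{ik}\hat r_k^2 .
$$
The following assumptions are in force throughout.

- **(B1)** The function $w\ge0$ is continuously differentiable and has nonempty compact support $S$. On an open set $G\supset S$, the density $f$ is positive and continuously differentiable, and $m$ and $\sigma^2>0$ are twice continuously differentiable.
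- **(B2)** $K$ is a bounded kernel of order 2. That is, it is symmetric, vanishes outside a compact interval (without loss of generality $[-1,1]$), and satisfies $\int K=1$ and $\kappa_2=\int z^2K(z)\,dz\ne0$.
- **(B3)** $h\asymp n^{-1/5}$, $g=o(h^2)$ and $ng\to\infty$.
- **(B4)** The functions $m_k(x)=E[\varepsilon^k|X=x]$, $k=3,4$, are continuous on $G$, and $E[\varepsilon^8|X]$ is bounded.

For a function $u$ of $(X,\varepsilon)$ we write $P_nu=n^{-1}\sum_iu(X_i,\varepsilon_i)$ and $(P_n-E)u=P_nu-E[u]$. The first theorem concerns a fixed value of $c$.

**Theorem 3.1.**

*(a) If (1.2) holds, then $n\sqrt g\,T_n(c)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\mu_0^2)$, where*
$$
\mu_0^2=2E\big[(4c^2+4cm_3+m_4-1)^2m^8fw^4\big]\int K^2 .
$$

*(b) For every $c\ge0$, whether or not (1.2) holds, there are constants*
$$
t_n(c)=M(c)+h^2B(c)+o(h^2),\qquad B(c)=2(c^2+1)\kappa_2E[\Delta_cmm''fw^2],
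$$
*such that*
$$
T_n(c)-t_n(c)=(P_n-E)\varphi_c+o_p(n^{-1/2}), \tag{3.2}
$$
*where $\varphi_c=2\Delta_cfw^2\{\Delta_c+2m\sigma\varepsilon-c^2\sigma^2(\varepsilon^2-1)\}$. Hence $\sqrt n\,(T_n(c)-t_n(c))\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\mu_1^2(c))$ with*
$$
\mu_1^2(c)=4\operatorname{Var}(\Delta_c^2fw^2)+4E\big[\Delta_c^2f^2w^4\{4m^2\sigma^2-4c^2m\sigma^3m_3+c^4\sigma^4(m_4-1)\}\big].
$$
*If $K\ge0$ and $K(0)>0$, then $T_n(c)$ is integrable for large $n$ and one may take $t_n(c)=E[T_n(c)]$.*

The remaining theorems treat the estimate (2.2) and its effect on the statistic.

**Theorem 3.2.** *There are constants*
$$
\beta_n=h^2\Gamma+o(h^2),\qquad \Gamma=\kappa_2\tau_1E\big[\sigma^2\{mm''-c_0^2(\sigma^2)''\}w\big],
$$
*such that*
$$
\hat c^2-c_0^2-\beta_n=P_n\psi+o_p(n^{-1/2}), \tag{3.3}
$$
*where $\psi=\tau_1\sigma^2w\{\Delta_{c_0}+2m\sigma\varepsilon+(m^2-2c_0^2\sigma^2)(\varepsilon^2-1)\}$ has mean zero. Hence $\sqrt n\,(\hat c^2-c_0^2-\beta_n)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\nu^2)$ with*
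$$
\nu^2=\tau_1^2E\big[\sigma^4w^2\{\Delta_{c_0}^2+4m^2\sigma^2+4m\sigma(m^2-2c_0^2\sigma^2)m_3+(m^2-2c_0^2\sigma^2)^2(m_4-1)\}\big].
$$

**Theorem 3.3.** *If (1.2) holds, then*
$$
n\sqrt g\,T_n(\hat c)=n\sqrt g\,T_n(c)+o_p(1)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\mu_0^2).
$$

**Theorem 3.4.** *Let $\varrho=E[\Delta_{c_0}\sigma^2fw^2]$ and*
$$
t_n^*=t_n(c_0)-2\varrho\beta_n=M(c_0)+h^2\{B(c_0)-2\varrho\Gamma\}+o(h^2).
$$
*Then $\sqrt n\,(T_n(\hat c)-t_n^*)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\omega_1^2)$, where $\omega_1^2=\mu_1^2(c_0)+4\varrho^2\nu^2-4\varrho\,\upsilon^2(c_0)$ and*
$$
\begin{aligned}
\upsilon^2(c_0)=E[\varphi_{c_0}\psi]=2\tau_1E\big[\Delta_{c_0}\sigma^2fw^3\{&\Delta_{c_0}^2+4m^2\sigma^2+2m\sigma(m^2-3c_0^2\sigma^2)m_3\\
&-c_0^2\sigma^2(m^2-2c_0^2\sigma^2)(m_4-1)\}\big].
\end{aligned}
$$

## 4 Further discussion

**Remark 4.1 (assumptions).** DW assume four derivatives of $m$, two derivatives of $f$ and $w$, and a Lipschitz kernel. They add global moment conditions on $m(X)$ and $\sigma(X)$ in Theorems 3.2–3.4, and $\varrho>0$ in Theorem 3.4. We need none of these stronger conditions.

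DW do not define "kernel of order 2", and (B2) spells out our reading. Symmetry is implicit in the factor $\int K^2$ of $\mu_0^2$, because (2.1) depends on $K_g$ only through its even part. Compact support matches their local smoothness assumptions, which do not restrict the growth of $m$ far from $S$.

Like the main results of DW, our theorems concern independent observations. We do not treat the extension to mixing processes that they discuss afterwards.

**Remark 4.2 (centring).** DW write the three centring sequences as $E[T_n(c)]$, $E[\hat c^2]$ and $E[T_n(\hat c)]$, with the same expansions as above. Theorem 3.1(b) justifies the first of these literally for the usual kernels. For every kernel, its proof shows that one may centre at the expectation of $T_n(c)$ restricted to an event whose probability tends to one.

The other two symbols have to be read as asymptotic means, because the expectations need not exist. To see this, take normal errors and $K>0$ on $(-1,1)$. For large $n$, with positive probability, three predictors lie in $\{w>0\}$ at mutual distances less than $g$ and all others are farther than $h$ from $S$. Fix such a design, and let $\theta$ be the second divided difference of the three responses. The three residuals are nonzero multiples of $\theta$, so the three variance estimates are multiples of $\theta^2$. Unless $R_2$ vanishes identically, $\theta^2\hat c^2$ and $\theta^2T_n(\hat c)$ are therefore polynomials in the responses. Both are nonzero at a point of the plane $\theta=0$ where exactly one response vanishes. Thus neither $\hat c^2$ nor $T_n(\hat c)$ is integrable.

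**Remark 4.3 (a correction).** With $\tau_2=c_0^2\tau_1$, (3.3) is the expansion in Theorem 3.2 of DW. The formula for $\nu^2$ in their arXiv version is not the variance of that expansion. It omits the term $\tau_1^2E[m^4\sigma^4(m_4-1)w^2]$, and the coefficient of its last term should be $-8\tau_1\tau_2$ instead of $-4\tau_1\tau_2$. The corrected value is also the one to use in $\omega_1^2$. All other constants agree with theirs.

As a check, let $m\equiv c$ and $\sigma\equiv1$, with normal errors. Then $\nu^2=(4c^2+2c^4)E[w^2]/(E[w])^2$, and $4c^2+2c^4$ is the asymptotic variance of the squared sample mean divided by the sample variance. The printed formula loses the term $2c^4$.

## 5 Appendix: proofs

Besides the central limit theorem for i.i.d. variables, we use two classical facts.

- *Hoeffding's (1963) inequality.* An average of $N$ independent variables, each bounded in modulus by $b$, differs from its mean by more than $t$ with probability at most $2\exp(-Nt^2/(2b^2))$.
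- *Lyapunov's theorem.* Consider an array of centred variables, independent within rows. If the row sums of the variances tend to $s^2\ge0$ and the row sums of the fourth moments tend to $0$, then the row sums converge in distribution to $\mathcal N(0,s^2)$.

By (B3),
$$
\frac1{nh}\asymp h^4,\qquad h^3=o(n^{-1/2}),\qquad n^{-1/2}=o(h^2),\qquad h^4=o\Big(\frac1{n\sqrt g}\Big). \tag{5.1}
$$

Fix a compact set $J\subset G$ with $S$ in its interior, and let $I=\{i:X_i\in J\}$. We take $n$ so large that the $h$-neighbourhood of $S$ lies in $J$ and that of $J$ lies in a fixed compact subset of $G$. Only observations with predictors in this subset will matter. Constants $C$, and those implied by $O(\cdot)$, do not depend on $n$, on indices or on the data.

The *design* is $(X_1,\dots,X_n)$. We write $E_X$ and $\|\cdot\|_p$ for expectation and $L^p$-norm given the design. A function of $(X,\varepsilon)$ is identified with the vector of its $n$ sample values. Vectors are multiplied componentwise, and $P_n$ averages the components.

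A *noise* is a polynomial in $\varepsilon$ of degree at most two that has conditional mean zero given $X$ and whose coefficients are functions of $X$, continuous on $G$. Examples are $e=\sigma\varepsilon$ and $e^2-\sigma^2$. Given the design, the components of a noise are independent and centred, and by (B4) the relevant ones have bounded fourth moments.

In the proof of Lemma 5.1 we construct events $\Omega_n$, determined by the design, with $P(\Omega_n^c)=O(n^{-p})$ for every $p$. We write $V_n=O_1(a_n)$ if $E[|V_n|1_{\Omega_n}]=O(a_n)$, and define $o_1$ in the same way. These relations imply the corresponding $O_p$ and $o_p$ relations.

### 5.1 Proof of Theorem 3.1

We use two lemmas, which are proved at the end of this subsection. For $\mu\in\{m,\sigma^2\}$ let
$$
b_\mu(x)=\int K(z)\{\mu(x+hz)-\mu(x)\}\,dz=\tfrac12\kappa_2h^2\mu''(x)+o(h^2). \tag{5.2}
$$
The second equality holds uniformly on $J$ by Taylor's formula.

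**Lemma 5.1.** *Let $\mu\in\{m,\sigma^2\}$, let $\eta$ and $\zeta$ be noises, and let $D=W(\mu+\eta)-\mu$.*

*(i) On $\Omega_n$ we have $\|D_i\|_4\le Ch^2$ for all $i\in I$.*

*(ii) Let $H$ be a matrix determined by the design and vanishing outside $I\times I$. Put $\alpha_j=\sum_i|H_{ij}|$. If $P_n\alpha^2=O_1(1)$, then*
$$
\frac1n\sum_{i,j}H_{ij}D_i\zeta_j=O_1(h^4).
$$

*(iii) Let $a$ be a vector determined by the design, with $a_i=0$ for $X_i\notin S$. Let $\phi$ be a continuous function vanishing outside $S$. If $P_n(a-\phi)^2=o_1(1)$, then*
$$
P_n(aD)=P_n(ab_\mu)+P_n(\phi\eta)+o_1(n^{-1/2}).
$$

**Lemma 5.2.** *Let $L$ be bounded, symmetric and zero outside $[-1,1]$. Let $u,v$ be functions of $(X,\varepsilon)$, possibly depending on $n$, which vanish for $X\notin S$ and satisfy $E[u^2+v^2|X]\le C$. Put $\tilde u(x)=E[L_g(x-X)u]$, define $\tilde v$ likewise, and let*
$$
U=\frac1{n(n-1)}\sum_{i\ne j}L_g(X_i-X_j)u_iv_j .
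$$
*Then $E[U]=E[u\tilde v]$ and*
$$
U=E[U]+(P_n-E)(u\tilde v+v\tilde u)+R,\qquad E[R^2]=o(1/n).
$$
*In particular, $\operatorname{Var}(U)=O(1/n)$.*

Now fix $c\ge0$ and define
$$
A_{ij}=\frac{K_g(X_i-X_j)w(X_i)w(X_j)}{n-1}\,1\{i\ne j\},\qquad \langle u,v\rangle=\frac1n\sum_{i,j}A_{ij}u_iv_j .
$$
Given $X_j$, the sum $\sum_i|A_{ij}|$ is an average of $n-1$ independent variables with mean $O(1)$ and variance $O(1/g)$. Since $ng\to\infty$,
$$
E\Big[\Big(\sum_i|A_{ij}|\Big)^2\Big]\le C. \tag{5.3}
$$

Write $\Delta=\Delta_c$, $\lambda=c^2+1$ and
$$
Z=\lambda m^2-c^2Y^2,\qquad D=WY-m,\qquad \delta=\hat m^2-m^2=2mD+D^2 .
$$
Then $\hat Z=Z+\lambda\delta$, so
$$
T_n(c)=\langle Z,Z\rangle+4\lambda\langle mD,Z\rangle+2\lambda\langle D^2,Z\rangle+\lambda^2\langle\delta,\delta\rangle .
$$
On $\Omega_n$, Lemma 5.1(i) and the Cauchy–Schwarz inequality bound $E_X|D_i^2Z_j|$ and $E_X|\delta_i\delta_j|$ by $Ch^4$ for $i,j\in I$. By (5.3), the last two terms are thus $O_1(h^4)$.

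Moreover, $Z-\Delta=-c^2(2me+e^2-\sigma^2)$ is a noise. Lemma 5.1(ii) with $H_{ij}=m(X_i)A_{ij}$, together with (5.3), gives $\langle mD,Z-\Delta\rangle=O_1(h^4)$. Consequently
$$
T_n(c)=\langle Z,Z\rangle+4\lambda\langle mD,\Delta\rangle+O_1(h^4). \tag{5.4}
$$

**Proof of Theorem 3.1(a).** Here $\Delta=0$. By (5.1) and (5.4) it suffices to consider
$$
Q=n\sqrt g\,\langle Z,Z\rangle=\sum_{i\ne j}q_{ij}\xi_i\xi_j,\qquad q_{ij}=\frac{K((X_i-X_j)/g)}{(n-1)\sqrt g},
$$
where $\xi=wZ=wm^2(1-\varepsilon^2-2c\varepsilon)$ is a noise. Its conditional variance is the continuous function $v=w^2m^4(4c^2+4cm_3+m_4-1)$. Given the design, products $\xi_i\xi_j$ belonging to different unordered pairs are orthogonal. Lemma 5.2 with $L=K^2$ and $u=v$ therefore yields
$$
E_XQ^2=2\sum_{i\ne j}q_{ij}^2v(X_i)v(X_j)\stackrel{p}{\longrightarrow}2E[v^2f]\int K^2=\mu_0^2. \tag{5.5}
$$

Cut the line into cells $[k\ell,(k+1)\ell)$ of length $\ell=g^{3/4}$. Only $O(1/\ell)$ cells meet $S$. Write $Q=Q'+\sum_kQ_k$, where $Q_k$ contains the pairs with both predictors in cell $k$, and $Q'$ the remaining pairs.

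A pair contributes to $Q'$ only if $X_i$ lies in $S$ and within distance $g$ of a cut point. This has probability $O(g/\ell)$. Since $E[q_{ij}^2v(X_j)|X_i]\le Cn^{-2}$, orthogonality gives
$$
E[Q'^2]\le Cg/\ell=Cg^{1/4}. \tag{5.6}
$$

Let $N_k$ be the number of predictors that lie in both $S$ and cell $k$. In the expansion of $Q_k^4$, a product of eight factors $\xi_i$ has conditional mean zero unless each of its indices occurs at least twice. The surviving products involve at most four distinct indices, so there are at most $CN_k^4$ of them. No index occurs more than four times, because $i\neq j$ in each pair, so their conditional means are bounded. Hence $E_XQ_k^4\le CN_k^4/(n^4g^2)$.

The variable $N_k$ is binomial with mean $O(n\ell)$, and $n\ell\to\infty$. Thus $E[N_k^4]\le C(n\ell)^4$ and
$$
\sum_kE[Q_k^4]\le C\ell^3/g^2=Cg^{1/4}. \tag{5.7}
$$

Given the design, the $Q_k$ are independent and centred. By (5.5)–(5.7),
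$$
\sum_kE_XQ_k^2=E_XQ^2-E_XQ'^2\stackrel p\longrightarrow\mu_0^2,\qquad \sum_kE_XQ_k^4\stackrel p\longrightarrow0 .
$$
Every subsequence has a further subsequence along which both limits hold almost surely. Along it, Lyapunov's theorem applies conditionally on the design. Dominated convergence of the conditional characteristic functions then shows that $\sum_kQ_k\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\mu_0^2)$. By (5.6), $Q$ has the same limit.

**Proof of Theorem 3.1(b).** The function $fw\Delta$ is Lipschitz, so uniformly in $x$,
$$
E[K_g(x-X)w\Delta]=(fw\Delta)(x)+O(g). \tag{5.8}
$$
Since $E[Z|X]=\Delta$, Lemma 5.2 with $L=K$ and $u=v=wZ$ gives $E\langle Z,Z\rangle=M(c)+O(g)$ and
$$
\langle Z,Z\rangle=E\langle Z,Z\rangle+(P_n-E)(2\Delta fw^2Z)+o_1(n^{-1/2}).
$$

Next, $\langle mD,\Delta\rangle=P_n(aD)$ with $a_i=m(X_i)\sum_jA_{ij}\Delta(X_j)$. Put $\phi=m\Delta fw^2$. Given $X_i$, the variable $a_i$ has mean $\phi(X_i)+O(g)$, by (5.8), and variance $O(1/(ng))$. So Lemma 5.1(iii) applies, and
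$$
\langle mD,\Delta\rangle=\langle mb_m,\Delta\rangle+P_n(\phi e)+o_1(n^{-1/2}).
$$
By Lemma 5.2 with $u=h^{-2}wmb_m$ and $v=w\Delta$, the first term on the right has variance $O(h^4/n)$. By (5.2) and (5.8), its mean is $\frac12\kappa_2h^2E[\Delta mm''fw^2]+o(h^2)$.

Define $t_n(c)=E\langle Z,Z\rangle+4\lambda E\langle mb_m,\Delta\rangle$. This has the stated expansion because $g=o(h^2)$. Since $2\Delta fw^2Z+4\lambda\phi e=\varphi_c$, substitution in (5.4) gives
$$
T_n(c)-t_n(c)=(P_n-E)\varphi_c+o_1(n^{-1/2}). \tag{5.9}
$$
This proves (3.2), and the central limit theorem gives the normal limit with variance $\operatorname{Var}(\varphi_c)$. This variance equals $\mu_1^2(c)$ because, given $X$, the centred variables $\varepsilon$ and $\varepsilon^2-1$ have variances $1$ and $m_4-1$ and covariance $m_3$.

It remains to identify the centring. Integrating (5.9) over $\Omega_n$ shows that
$$
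E[T_n(c)1_{\Omega_n}]=t_n(c)+o(n^{-1/2}).
$$
Suppose that $K\ge0$ and $K(0)>0$, and put $p_0=K(0)/(nh)$. As $z_{ii}=0$, the Cauchy–Schwarz inequality gives
$$
\Big(\frac1{nh}\sum_kK(z_{ik})|z_{ik}|\Big)^2\le(s_{i,0}-p_0)s_{i,2}.
$$
It follows that $s_{i,0}s_{i,2}-s_{i,1}^2\ge p_0s_{i,2}$ and $(nh)^{-1}K(z_{ik})|s_{i,2}-z_{ik}s_{i,1}|\le2s_{i,0}s_{i,2}$. Thus $|W_{ik}|\le2s_{i,0}/p_0\le Cn$ for every design. Hence $\|\hat m(X_i)\|_4\le Cn^2$ for $X_i\in S$, and $E_X|T_n(c)|\le Cn^8/g\le Cn^9$. The contribution of $\Omega_n^c$ to $E[T_n(c)]$ is therefore $o(n^{-1/2})$, which proves the last assertion.

**Proof of Lemma 5.1.** We first construct $\Omega_n$. For $x\in J$ and $|z|\le1$ let
$$
d_\mu(x,z)=h^{-2}\{\mu(x+hz)-\mu(x)-hz\mu'(x)\},
$$
which is uniformly bounded. Let $L(z)$ be one of the six functions
$$
K(z),\quad zK(z),\quad z^2K(z),\quad |K(z)|,\quad K(z)d_m(x,z),\quad K(z)d_{\sigma^2}(x,z).
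$$
Given $X_i=x$, the variables $h^{-1}L(z_{ik})$, $k\ne i$, are independent and bounded by $C/h$. Their mean is $\int L(z)f(x+hz)\,dz=f(x)\int L+O(h)$. By Hoeffding's inequality, their average is within $h$ of this mean except with probability $2\exp(-nh^4/C)$.

Let $\Omega_n$ be the event that no exception occurs for any $i\in I$ and any of the six functions. Then $P(\Omega_n^c)\le12n\exp(-n^{1/5}/C)$. Including the term $k=i$ changes an average by $O(1/(nh))$. Thus, on $\Omega_n$,
$$
\frac1{nh}\sum_kL(z_{ik})=f(X_i)\int L+O(h),\qquad i\in I. \tag{5.10}
$$

We work on $\Omega_n$ for the rest of the proof. By (5.10), $s_{i,0}=f(X_i)+O(h)$, $s_{i,1}=O(h)$ and $s_{i,2}=\kappa_2f(X_i)+O(h)$. Therefore
$$
W_{ik}=\frac{K(z_{ik})}{nhf(X_i)}\{1+O(h)\},\qquad i\in I .
$$
This gives, for $i\in I$, the first three properties of the smoother:
$$
|W_{ik}|\le\frac C{nh},\qquad \sum_k|W_{ik}|\le C,\qquad W_{ik}=\{1+O(h)\}W_{ki}\quad\text{if also }k\in I. \tag{5.11}
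$$
The last one uses the symmetry of $K$ and the relation $f(X_k)=f(X_i)+O(h)$ for $|z_{ik}|\le1$. It implies that $\sum_{i\in I}|W_{ik}|\le C$ for $k\in I$.

By (3.1), $\sum_kW_{ik}=1$ and $\sum_kW_{ik}z_{ik}=0$. Together with (5.10), this gives the fourth property:
$$
(W\mu-\mu)_i=h^2\sum_kW_{ik}\,d_\mu(X_i,z_{ik})=b_\mu(X_i)+O(h^3),\qquad i\in I. \tag{5.12}
$$
We now apply these properties to $D=(W\mu-\mu)+W\eta$.

(i) The first summand is $O(h^2)$. For the second, independence and (5.11) give
$$
E_X(W\eta)_i^4\le C\Big(\sum_kW_{ik}^2\Big)^2\le C(nh)^{-2}\le Ch^8 .
$$

(ii) By (5.11) and (5.12), $\sum_iH_{ij}D_i=y_j+\sum_k\gamma_{jk}\eta_k$, where the coefficients are determined by the design and satisfy $|y_j|\le Ch^2\alpha_j$ and $|\gamma_{jk}|\le C\alpha_j/(nh)$. For $j\ne k$, the product $\zeta_j\eta_k$ is conditionally orthogonal to every other product of this kind, except possibly $\zeta_k\eta_j$. Treating the linear, diagonal and off-diagonal terms in turn, we get
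$$
\begin{aligned}
E_X\Big|\sum_{i,j}H_{ij}D_i\zeta_j\Big|
&\le C\Big\{\Big(\sum_jy_j^2\Big)^{1/2}+\sum_j|\gamma_{jj}|+\Big(\sum_{j\ne k}\gamma_{jk}^2\Big)^{1/2}\Big\}\\
&\le C\,(h^2\sqrt n+h^{-1})\,(P_n\alpha^2)^{1/2}.
\end{aligned}
$$
By (5.1), this is at most $Cnh^4(P_n\alpha^2)^{1/2}$. Divide by $n$ and integrate over $\Omega_n$.

(iii) Since $P_n|a|=O_1(1)$, (5.12) gives
$$
P_n(aD)=P_n(ab_\mu)+P_n(\phi\eta)+P_n\{(W^{\top}a-\phi)\eta\}+O_1(h^3).
$$
The third term has conditional second moment at most $Cn^{-1}P_n(W^{\top}a-\phi)^2$. By (5.1), it suffices to prove that $P_n(W^{\top}a-\phi)^2=o_1(1)$. Write
$$
W^{\top}a-\phi=W^{\top}(a-\phi)+(W^{\top}\phi-\phi).
$$
Only indices in $I$ contribute to either vector. The absolute row and column sums of $(W_{ik})_{i,k\in I}$ are bounded, so the Cauchy–Schwarz inequality gives
$$
P_n\{W^{\top}(a-\phi)\}^2\le CP_n(a-\phi)^2=o_1(1).
$$
Finally, uniformly in $k\in I$,
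$$
(W^{\top}\phi)_k=\sum_iW_{ki}\phi(X_i)+O(h)=\phi(X_k)+o(1).
$$
The first equality follows from (5.11). The second holds because $\phi$ is uniformly continuous and the weights $W_{ki}$ sum to one, have bounded absolute sum, and vanish for $|X_i-X_k|>h$.

**Proof of Lemma 5.2.** The formula for $E[U]$ follows by conditioning. The remainder $R$ is the average over $i\ne j$ of
$$
L_g(X_i-X_j)u_iv_j-u_i\tilde v(X_i)-v_j\tilde u(X_j)+E[U].
$$
This variable has conditional mean zero given either of its two observations. Terms belonging to different unordered pairs are therefore orthogonal. The functions $\tilde u$ and $\tilde v$ are uniformly bounded, and each term has second moment $O(1/g)$. Hence $E[R^2]=O(1/(n^2g))=o(1/n)$, while the linear term has variance $O(1/n)$.

The proof of Theorem 3.1 is complete. $\Box$

### 5.2 Proof of Theorem 3.2

Let $D=WY-m$ as before. All conditional norm bounds below hold on $\Omega_n$ for components with $X_i\in S$. For a continuous $\phi$ vanishing outside $S$, the average $P_n(\phi b_\mu)$ has variance $O(h^4/n)$. When we apply Lemma 5.1(iii) with $a=\phi$, we may therefore replace this average by $E[\phi b_\mu]$.

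For the numerator, $\hat m\hat r=(m+D)(e-D)=me+(e-m)D-D^2$. By Lemma 5.1(i), its square equals
$$
m^2e^2+2me(e-m)D
$$
up to a remainder of conditional $L^1$-norm $O(h^4)$. The function $\zeta=2me(e-m)-2m\sigma^2$ is a noise. Lemma 5.1(ii) with $H=\operatorname{diag}(w)$ shows that $P_n(w\zeta D)=O_1(h^4)$. Lemma 5.1(iii) with $a=\phi=2wm\sigma^2$ then gives
$$
R_1=P_n(wm^2e^2+2wm\sigma^2e)+2E[wm\sigma^2b_m]+o_p(n^{-1/2}). \tag{5.13}
$$

For the denominator, let $D'=W(e^2)-\sigma^2$. This is the vector of Lemma 5.1 with $\mu=\sigma^2$ and $\eta=e^2-\sigma^2$. We have
$$
\hat\sigma^2-\sigma^2=D'-2W(eD)+W(D^2).
$$
By Lemma 5.1(i), (5.11) and Minkowski's inequality, the three terms have conditional $L^2$-norms $O(h^2)$, $O(h^2)$ and $O(h^4)$. Hence
$$
R_2=P_n(w\sigma^4)+2P_n(w\sigma^2D')-4P_n\{W^{\top}(w\sigma^2)\cdot eD\}+O_1(h^4).
$$
On $\Omega_n$, the vector $W^{\top}(w\sigma^2)$ is bounded and vanishes outside $I$. Lemma 5.1(ii), with this vector on the diagonal of $H$, shows that the third term is $O_1(h^4)$. Applying Lemma 5.1(iii) to the second term, we obtain
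$$
R_2=P_n\{w\sigma^2(2e^2-\sigma^2)\}+2E[w\sigma^2b_{\sigma^2}]+o_p(n^{-1/2}). \tag{5.14}
$$

Put $\beta_n=2\tau_1E[w\sigma^2(mb_m-c_0^2b_{\sigma^2})]$, which equals $h^2\Gamma+o(h^2)$ by (5.2). Equations (5.13) and (5.14) yield
$$
\tau_1(R_1-c_0^2R_2)=\beta_n+P_n\psi+o_p(n^{-1/2}),\qquad \tau_1R_2=1+O_p(h^2).
$$
The definition of $c_0$ gives $E[\psi]=\tau_1E[\sigma^2w\Delta_{c_0}]=0$, so the first expression is $O_p(h^2)$. Dividing it by the second therefore changes it by $O_p(h^4)=o_p(n^{-1/2})$. This proves (3.3), and the central limit theorem gives the limit with $\nu^2=E[\psi^2]$. $\Box$

### 5.3 Proof of Theorem 3.3

We first derive an expansion that does not require $H_0$. The difference $T_n(c)-M(c)$ is a polynomial in $c^2$ of degree at most two. By Theorem 3.1(b) and (5.1), its values at $c^2=1,2,3$ are $O_p(h^2)$. Its coefficients are fixed linear combinations of these values, so they are $O_p(h^2)$ as well.

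By Theorem 3.2, $\hat c^2-c_0^2=O_p(h^2)$. The values of the polynomial at $\hat c^2$ and at $c_0^2$ thus differ by $O_p(h^4)$. Since
$$
M(\hat c)-M(c_0)=-2\varrho(\hat c^2-c_0^2)+E[\sigma^4fw^2]\,(\hat c^2-c_0^2)^2,
$$
we conclude that
$$
T_n(\hat c)=T_n(c_0)-2\varrho(\hat c^2-c_0^2)+O_p(h^4). \tag{5.15}
$$
Under (1.2) we have $c_0=c$ and $\varrho=0$. The theorem now follows from (5.1) and Theorem 3.1(a). $\Box$

### 5.4 Proof of Theorem 3.4

Substituting (3.2) and (3.3) in (5.15) gives
$$
T_n(\hat c)-t_n^*=(P_n-E)(\varphi_{c_0}-2\varrho\psi)+o_p(n^{-1/2}).
$$
The central limit theorem applies, and $\operatorname{Var}(\varphi_{c_0}-2\varrho\psi)=\omega_1^2$. $\Box$
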